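# Manhattan Meshes with Many Optimal Two-Medians

Claude

*Autonomous unpublished manuscript*

We study how far the $O(mn^2\log m)$ time bound of Golin and Zhang for the two-median problem on nonuniform Manhattan meshes can be improved. Here $m\ge n$ and $r$ count the columns, rows, and vertices that carry requests. We show that, for $n$ above an absolute constant, the largest possible number of isolated optimal two-medians is $\Theta(\min\{m^2,nr\})$. For $m\ge n^2$ and $r=mn$ this is $\Theta(mn^2)$, so their number of candidate solutions cannot be reduced without discarding optimal ones. On the same meshes, every straight-line $(\min,+)$ program for the optimal cost needs $\Omega(\min\{m^2,nr\})$ operations, even if range sums are free and correctness is required only near one weight vector. For unrestricted algorithms we give reductions from a convolution problem and from a problem on arithmetic progressions. The extremal instances are confined to one of two seemingly symmetric cases: if some optimal pair is at least as far apart horizontally as vertically, an optimum can be found in $O(mn\log m)$ time.

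**Keywords:** two-median; mesh; lower bounds; $(\min,+)$ convolution

## 1. INTRODUCTION

The *two-median* problem asks for two service centers that minimize the total weighted distance from a set of requests to their nearest center. On trees it can be solved in near-linear time [9]. Lau et al. [13] studied it on meshes under the Manhattan metric and obtained an $O(mn^2r)$ time algorithm, where the $r$ requests occupy $m$ columns and $n\le m$ rows. Golin and Zhang [10] lowered the bound to $O(mn^2\log m)$ and allowed arbitrary spacing of the rows and columns. Their method first uses optimality conditions to leave $O(mn^2)$ candidate solutions, and then prices each candidate by range queries.

The mesh has only $mn$ vertices, so one might hope that sharper conditions would always leave far fewer candidates. Our main result is an example showing otherwise. Put
$$\mu=\min\{m^2,nr\}.$$
For $400\le n\le m\le r\le mn$ we construct a nonuniform mesh with $\Omega(\mu)$ optimal two-medians, each isolated from the others (Theorem 1). We also prove that no mesh has more than $O(\mu)$ isolated ones (Theorem 5). Thus $\Theta(mn^2)$ solutions can be optimal at once when $m\ge n^2$. In terms of the number $V$ of mesh vertices, the maximum is $\Theta(V^{4/3})$.

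The example gives two kinds of limits on algorithms. The first is an unconditional $\Omega(\mu)$ lower bound for $(\min,+)$ programs, a model that includes the pricing of candidates by range queries (Theorem 2). The second applies to all algorithms: a speedup over $\mu$ gives the same speedup over quadratic time for a minimization form of $(\min,+)$ convolution (Theorem 3). On sparse square meshes we can also encode minimum-weight five-term arithmetic progressions (Theorem 4). These reductions do not rule out a speedup. Truly subquadratic algorithms were recently found for $(\min,+)$ convolution [2] and for detecting progressions [1, 8], and we leave open whether their methods extend to two-medians.

The analysis in [10] has two cases, according to whether the medians are farther apart horizontally or vertically. These turn out to behave very differently. The first case has only $O(mn)$ isolated optima and can be solved in $O(mn\log m)$ time (Theorem 6). Our example lies in the second.

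We know of no published lower bound for this problem beyond the size of the input. The conditional bounds of Cohen-Addad et al. [5] for low-dimensional $k$-median concern the dependence on $k$. Blank et al. [3] reduce a convolution problem to the Euclidean two-center problem in three dimensions and, like us, use anchor points to hold the centers in place. Dudek et al. [7] proposed progressions as a source of hardness.

Section 2 collects basic facts. Section 3 gives the example, and Section 4 its consequences for algorithms. The upper bounds are in Section 5. Section 6 describes the range queries that the earlier sections use.

### 1.1. The Parameters

An instance consists of $r\ge2$ points of the plane, the *requests*, with positive weights of total $W$. The vertical and horizontal lines through them are the *columns* and *rows* of the mesh, and their intersections are its *vertices*. Unless we say otherwise, there are $m$ columns and $n\le m$ rows. Then $m\le r\le mn$, so $mn\le\mu\le mn^2$. We write $w(\cdot)$ for the total weight of the requests $(x,y)$ that satisfy the stated conditions.

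### 1.2. Problem Definitions

The *cost* of a pair of points $s_1=(x_1,y_1)$, $s_2=(x_2,y_2)$ is the weighted sum of the $L_1$ distances from each request to the nearer of the two. A pair is *optimal* if it has the least cost, OPT, among all pairs of points in the plane. An optimal pair is *isolated* if some neighborhood of it contains no other optimal pair. Counting only isolated pairs excludes the trivial ties in which a median can slide.

A pair is *wide* if $|x_1-x_2|\ge|y_1-y_2|$, and *tall* otherwise.

**Definition 1.** *Fix the positions of the requests. A $(\min,+)$ program is a sequence of steps. Each step computes an arbitrary affine function of the weights, a nonnegative linear combination of earlier values, or the minimum of two earlier values. The size of the program is the number of minimum steps. It is correct near a weight vector $w_0$ if its last value is OPT for all weights in some neighborhood of $w_0$.*

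Such programs model pure dynamic programming [11, 12]. In our version every range sum, and the cost of every fixed pair, is free. The program may also depend on $w_0$ in any way, so any pruning that remains valid near $w_0$ is free. The program cannot branch.

## 2. PRELIMINARIES

### 2.1. One-Medians and Bisectors

The one-medians of a nonempty set of requests form a rectangle, the product of its two weighted median intervals. The ends of these intervals are coordinates of requests in the set [10, Section 2.1]. An *assignment* for a pair is a partition $V_1,V_2$ of the requests such that $s_i$ is a nearest median for every request in $V_i$.

**Lemma 1.** *For any assignment of an optimal pair, both parts are nonempty, $s_i$ is a one-median of $V_i$, and every choice of one-medians of $V_1$ and $V_2$ is optimal. In an isolated pair, $s_i$ is the unique one-median of $V_i$ and is a vertex.*

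**Proof.** If a part were empty, moving its median to a request of positive cost would lower the cost. Replacing $s_i$ by a one-median of $V_i$ cannot raise the cost, and lowers it unless $s_i$ was one already. The last statement follows. ∎

Call a pair *normal* if $x_2-x_1\ge y_2-y_1\ge0$. A wide pair becomes normal after relabeling and, if necessary, the reflection $x\mapsto-x$. A tall pair becomes wide when we *transpose*, that is, exchange $x$ and $y$. For $y_1\le y_2$ put
$$c=\tfrac12(x_1+x_2+y_1+y_2),\qquad u=c-y_1,\qquad v=c-y_2 .$$
Then
$$\bigl(x-x_1+|y-y_1|\bigr)-\bigl(x_2-x+|y-y_2|\bigr)=
\begin{cases}2(x-u),&y\le y_1,\\ 2(x+y-c),&y_1\le y\le y_2,\\ 2(x-v),&y\ge y_2.\end{cases}\tag{1}$$
For a normal pair we have $x_1\le v\le u\le x_2$, and (1) describes the three-piece bisector of [10, Lemma 3]. In particular, the set
$$V_1=\{x\le v\}\cup\{x\le u,\ x+y\le c\}\tag{2}$$
and its complement $V_2$ form an assignment.

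### 2.2. Candidate Pairs

A wide optimal pair with $x_1<x_2$ satisfies
$$w(x<x_1)+w(x>x_2)\le W/2\le w(x\le x_1)+w(x\ge x_2).\tag{3}$$
The number of column pairs satisfying (3) is linear in the number of columns, and they can be found in $O(r)$ time ([13]; see [10, Lemmas 5 and 6]).

The count of tall candidates in [10, Lemma 7] bounds the number of columns between the medians by the number of rows. That step presumes uniform spacing, so we give an argument for arbitrary spacing.

**Lemma 2.** *In $O(mn^2\log m)$ time one can list $O(mn^2)$ pairs that include an optimal pair and all isolated optimal pairs. The same list contains an optimal pair for all weights sufficiently close to the given ones.*

**Proof.** Consider an optimal pair that is isolated or has the least sum of coordinates. By Lemma 1, under any assignment both the row and the column of $s_i$ contain requests of $V_i$. To cover the wide case, list all $n^2$ pairs on each column pair satisfying (3).

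If the pair is tall, transpose and reflect so that it is normal. There are now $n$ columns and $m$ rows, and $O(n)$ choices of $(x_1,x_2)$. For each choice $u+v$ is fixed, so there are $O(n)$ possibilities for the two sets of requests $P_1=\{x\le u\}$ and $P_2=\{x>v\}$. By (2), $V_1$ agrees with $P_1$ where $y\le y_1$, and $V_2$ agrees with $P_2$ where $y\ge y_2$. Adding the two one-median conditions gives
$$w(P_1,\,y<y_1)+w(P_2,\,y>y_2)\le W/2\le w(P_1,\,y\le y_1)+w(P_2,\,y\ge y_2).\tag{4}$$
This says that the interval $[w(P_1,y<y_1),\,w(P_1,y\le y_1)]$ meets the interval $W/2-[w(P_2,y>y_2),\,w(P_2,y\ge y_2)]$. Only rows $y_i$ that meet $P_i$ need be considered, so each family consists of at most $m$ consecutive intervals of positive length. Hence $O(m)$ pairs of rows qualify, and merging finds them with $O(m)$ range sums (Lemma 9).

Finally, an inequality of the form (3) or (4) that fails for the given weights also fails nearby. The list for nearby weights is therefore contained in this one. ∎

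## 3. MESHES WITH MANY OPTIMAL TWO-MEDIANS

We first show that the cost function can be prescribed quite freely. Let $\mathcal B=[0,\sigma^*]\times[0,\xi^*]\times[0,\eta^*]$ be a box with positive integer sides, and let $R=\sigma^*+\xi^*+\eta^*$. To $(\sigma,\xi,\eta)\in\mathcal B$ we associate the normal pair $S(\sigma,\xi,\eta)$ given by
$$s_1=(-2R,\ -R+\xi),\qquad s_2=(2R+\sigma,\ R+\eta).$$
Thus $s_1$ ranges over a segment $G_1$ and $s_2$ over a rectangle $G_2$. Define
$$z_1=\sigma,\quad z_2=\xi,\quad z_3=\eta,\quad z_4=\sigma+\xi+\eta,\quad z_5=\sigma-\xi+\eta,\quad z_6=\sigma+\xi-\eta .$$
The last three forms locate the three pieces of the bisector. For $1\le h\le6$, let $f_h$ be a convex piecewise linear function on the range of $z_h$, with integer breakpoints. Put
$$\Psi=f_1(z_1)+f_2(z_2)+f_3(z_3)-f_4(z_4)-f_5(z_5)-f_6(z_6).$$

For each interior breakpoint $t$, at which the slope increases by $J$, we create a request as in the following table. For $f_4$ we may choose any splitting $t=t'+t''$ into nonnegative integers.

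| Function | Position | Weight | Distance to the nearer median, up to an affine function |
|---|---|---|---|
| $f_1$ | $(2R+t,\ R)$ | $J/2$ | $\lvert z_1-t\rvert$ |
| $f_2$ | $(-2R,\ -R+t)$ | $J/2$ | $\lvert z_2-t\rvert$ |
| $f_3$ | $(2R,\ R+t)$ | $J/2$ | $\lvert z_3-t\rvert$ |
| $f_4$ | $(t'/2,\ t''/2)$ | $J$ | $-\lvert z_4-t\rvert/2$ |
| $f_5$ | $(R+t/2,\ -R)$ | $J$ | $-\lvert z_5-t\rvert/2$ |
| $f_6$ | $(-R+t/2,\ 2R)$ | $J$ | $-\lvert z_6-t\rvert/2$ |

**Lemma 3.** *Six more requests can be added so that the cost of $S(\sigma,\xi,\eta)$ is $\Psi(\sigma,\xi,\eta)$ plus a constant on $\mathcal B$, and every optimal pair has this form, up to relabeling. If the $f_h$ vary over a bounded family with fixed breakpoints, all weights can be taken to depend affinely on the $f_h$.*

**Proof.** Requests of the first three kinds are within distance $R$ of one median and at distance at least $4R$ from the other. Their distances to the nearer one are $|\sigma-t|+\eta$, $|\xi-t|$, and $\sigma+|\eta-t|$.

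For a request of the last three kinds, both distances are affine on $\mathcal B$, and by (1) their difference is $t-z_h$. This verifies the table. Since $f_h(z)$ equals $\sum_t (J/2)|z-t|$ plus an affine function, the total cost of these requests is $\Psi$ plus an affine function.

The six new requests, the *anchors*, lie at the ends of $G_1$ and the corners of $G_2$. The lower end of $G_1$ and the two left corners of $G_2$ are at distances $\xi$, $\sigma+\eta$, and $\sigma-\eta+\eta^*$ from the nearer median. We give these three the unique weights, possibly negative, that cancel the unwanted linear part. Let $W'$ be the sum of the absolute values of all weights so far. Now add a weight $H>16RW'$ to each anchor. All weights become positive, and on $\mathcal B$ the cost rises by the constant $H\rho$, where $\rho=\xi^*+2\sigma^*+2\eta^*\le2R$.

Consider the sum of the six anchor distances for an arbitrary pair of vertices. If one median serves anchors of both $G_1$ and $G_2$, the sum is at least $4R$. Otherwise it is at least $\rho$, and it is at least $\rho+1$ unless the medians lie in $G_1$ and $G_2$, because all coordinates are half-integers. The mesh has diameter at most $8R$, so the rest of the cost varies by at most $16RW'<H$. Hence every optimal pair of vertices has one point in $G_1$ and one in $G_2$.

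For an arbitrary optimal pair, apply this to the corners of the two one-median rectangles of Lemma 1. By convexity, one rectangle lies in $G_1$ and the other in $G_2$. ∎

We now choose the six functions. Let $C,K,L\ge2$ be integers with $C\le\min\{K,L\}$, and put $N=KL$ and $T=20N$. The *nodes* of the three variables are
$$\sigma=Ti,\qquad \xi=2j,\qquad \eta=Ti'+2Lk\qquad(0\le i,i'<C,\quad 0\le j<N,\quad 0\le k<K).$$
They form a grid, and $\mathcal B$ is its bounding box. For a discrete set $\Lambda$ of reals, let
$$g_\Lambda(z)=z^2-\operatorname{dist}(z,\Lambda)^2=\max_{\lambda\in\Lambda}\,(2\lambda z-\lambda^2).$$
This function is convex, with breakpoints halfway between consecutive elements of $\Lambda$. At the nodes put
$$f_1(\sigma)=4\sigma^2,\qquad f_2(\xi)=\xi^2+g_{2L\mathbb Z}(\xi),\qquad f_3(\eta)=2\eta^2+2g_{T\mathbb Z}(\eta),$$
and interpolate linearly. Let $f_4$ interpolate $z^2$ at the integers. Finally, let
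$$f_5=g_{2T\mathbb Z},\qquad f_6=g_{\Lambda_0},\qquad \Lambda_0=2L\mathbb Z\cap[-2N,2N].$$
All six functions are convex and have integer breakpoints.

The index $i$ will select one of $C$ copies of a family of $KN$ optimal pairs. The copies share the breakpoints of $f_2$ and $f_6$. They need separate breakpoints of $f_4$, but the splitting $t=t'+t''$ lets those use the same rows.

**Lemma 4.** *We have $\Psi\ge0$ on $\mathcal B$. Its zeros are exactly the $CKN$ grid points with $i=i'$. At all other grid points, $\Psi>1$.*

**Proof.** At a grid point put $\kappa=2Lk=\operatorname{dist}(\eta,T\mathbb Z)$ and $\delta=\operatorname{dist}(\xi,2L\mathbb Z)$. Note that $\xi,\kappa,\delta\in[0,2N)$. The identity
$$4\sigma^2+2\xi^2+4\eta^2-z_4^2-z_5^2=2(\eta-\sigma)^2$$
gives
$$\Psi=2(\eta-\sigma)^2-2\kappa^2-\delta^2-z_6^2+\operatorname{dist}(z_5,2T\mathbb Z)^2+\operatorname{dist}(z_6,\Lambda_0)^2 .\tag{5}$$

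If $i=i'$, then $\eta-\sigma=\kappa$, $z_5=2Ti+\kappa-\xi$, and $z_6=\xi-\kappa$. The two distances in (5) are $|\xi-\kappa|$ and $\delta$, so $\Psi=0$.

If $i\ne i'$, then $\Delta=|\eta-\sigma|\ge18N$. Hence $\kappa,\delta\le\Delta/9$ and $|z_6|\le10\Delta/9$, and (5) gives $\Psi\ge59\Delta^2/81>1$.

On each cell of the grid $f_1,f_2,f_3$ are affine, so $\Psi$ is concave there and thus nonnegative. Suppose $\Psi$ had a zero that is not a grid point. It would then vanish on the smallest face containing that zero, and so on an edge. Along any edge $z_4$ runs through an interval of length at least 2, on which $f_4$ is not affine. A sum of concave functions is affine only if each term is, so $\Psi$ cannot vanish on an edge. ∎

Lemmas 3 and 4 together give the example.

**Theorem 1.** *Let $400\le n\le m\le r\le mn$. There is an instance with at most $m$ columns, $n$ rows, and $r$ requests that has $\Omega(\min\{m^2,nr\})$ optimal two-medians, all of them isolated.*

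**Proof.** The breakpoints of $f_4$ are the integers in $(0,R)$, and $R<2CT$. Split each as $t'+t''$ with $t'\in T\mathbb Z$ and $0\le t''<T$. The resulting requests number fewer than $40CN$ and occupy at most $2C$ columns and $20N$ rows.

The functions $f_1,f_5,f_6$ have at most $C$, $C$, and $2K$ breakpoints, and each uses a single row. The functions $f_2,f_3$ have at most $N$ and $CK\le N$ breakpoints, and each uses a single column. With the anchors, there are at most $6K+3$ columns, $22N+5$ rows, and $50CN$ requests. Transpose the instance and choose
$$K=\lfloor n/200\rfloor,\qquad L=\lfloor m/(100K)\rfloor,\qquad C=\min\{K,\,L,\,\lfloor 2r/m\rfloor\}.$$
Then $C,K,L\ge2$ and $m/200\le N\le m/100$, so the size limits hold. The number of optimal pairs is exactly
$$CKN=\Theta\bigl(mn\cdot\min\{n,\ m/n,\ r/m\}\bigr)=\Theta(\mu).$$
As there are finitely many, all are isolated. ∎

Breaking the ties does not remove these solutions. The cost is piecewise linear on a subdivision that does not depend on the weights. After any sufficiently small change of the weights, all $CKN$ pairs therefore remain strict local minima, and so still satisfy the one-median conditions.

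## 4. LOWER BOUNDS FOR ALGORITHMS

We keep the instance of Theorem 1 and denote its weight vector by $w_0$ and its optimal pairs by $S_{ijk}$. Small changes of the weights can store three arbitrary arrays. This uses the familiar device of making a sequence convex by adding a quadratic.

**Lemma 5.** *Let $A[j]$, $B[i,k]$, and $E[i,s]$, where $0\le s<2N-L$, be arrays with entries in $[-\frac16,\frac16]$. There are positive weights on the same requests for which some $S_{ijk}$ is optimal and*
$$\operatorname{cost}(S_{ijk})=\gamma+A[j]+B[i,k]+E[i,\,j+Lk],$$
*with $\gamma$ independent of $i,j,k$. These weights depend affinely on the arrays and equal $w_0$ when the arrays are zero.*

**Proof.** Add $A[j]$ to $f_2(2j)$, add $B[i,k]$ to $f_3(Ti+2Lk)$, and subtract $E[i,s]$ from $f_4(2Ti+2s)$. Then interpolate as before. At each interior interpolation point the slope increase was at least 2, and it changes by at most $2/3$. So the functions stay convex with the same breakpoints. Lemma 3 applies, with one value of $H$ for all arrays, which we also use for $w_0$.

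The minimum of $\Psi$ is still attained at a grid point. Values at grid points change by at most $1/2$, so by Lemma 4 it is attained where $i=i'$. There $z_4=2Ti+2(j+Lk)$, which gives the formula. ∎

### 4.1. Straight-Line Programs

The next lemma adapts the gate elimination argument of Schnorr [15] to programs with arbitrary affine inputs.

**Lemma 6.** *Let $f=\min\{\ell_1,\dots,\ell_p\}$ on an open set $U$, where the $\ell_i$ are affine. Suppose that each set of one or two indices is exactly the set of minimizing indices at some point of $U$. Then every $(\min,+)$ program that computes $f$ on $U$ has size at least $p-1$.*

**Proof.** A *selection* picks one argument of every minimum step. It turns the output into an affine function that is at least $f$ on $U$. At each point some selection attains $f$, there are finitely many selections, and $f=\ell_i$ on a nonempty open set. Hence each $\ell_i$ is produced by some selection.

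We prove by induction on $h$ that a program of size $h$, all of whose selections are at least $f$ on $U$, produces at most $h+1$ of the $\ell_i$. This is clear for $h=0$. Otherwise the first minimum step has affine arguments $\phi$ and $\psi$. Let $I$ be the set of indices produced only by selections that pick $\psi$, and $I'$ the set produced only by selections that pick $\phi$. It suffices to show that $I'$ is empty or $|I|\le1$, since we can then replace the step by one argument and lose at most one index.

Take $i\in I$ and $j\in I'$. Switching from $\psi$ to $\phi$ in a selection for $\ell_i$ produces $\ell_i+\lambda(\phi-\psi)$ with $\lambda\ge0$. This function differs from $\ell_i$, so $\lambda>0$ and $\phi\ne\psi$. It is at least $f$, so $\phi\ge\psi$ wherever $f=\ell_i$. Likewise $\psi\ge\phi$ wherever $f=\ell_j$.

Near a point where exactly $i$ and $j$ minimize, $\phi-\psi$ therefore vanishes on the hyperplane $\ell_i=\ell_j$. So this hyperplane is the zero set of $\phi-\psi$. A second index $i'\in I$ would give the same hyperplane, and then $i'$ would minimize whenever both $i$ and $j$ do. This contradicts the hypothesis. ∎

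**Theorem 2.** *For the instance of Theorem 1, every $(\min,+)$ program that is correct near $w_0$ has size $\Omega(\min\{m^2,nr\})$. For $m\ge n^2$ and $r=mn$, the worst-case size of such programs is $\Theta(mn^2)$.*

**Proof.** Near $w_0$, OPT is the minimum of the $CKN$ linear functions $\operatorname{cost}(S_{ijk})$, since all other pairs of vertices are strictly worse at $w_0$.

Take two triples $(i,j,k)$ and $(i',j',k')$, possibly equal. In Lemma 5, set the array entries that they use to 0 and all other entries to a small $\varepsilon>0$. Up to symmetry, any further triple of value 0 would be $(i,j',k)$ with $j'\ne j$ and $(i,k)\ne(i',k')$. But then $(i,j'+Lk)$ differs from both $(i,j+Lk)$ and $(i',j'+Lk')$, so its entry of $E$ is $\varepsilon$. Thus Lemma 6 applies. The upper bound follows from Lemma 2. ∎

### 4.2. Reductions

In this section all numbers are polynomially bounded integers, and time is measured on a word RAM. The *convolution minimum* of sequences $X,Y$ of length $m$ and $Z$ of length $2m$ is
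$$\min_{0\le j,j'<m}\ \bigl(X[j]+Y[j']+Z[j+j']\bigr).$$
Computing it in truly subquadratic time is equivalent to doing so for $(\min,+)$ convolution [6].

**Theorem 3.** *Let $400\le n\le m\le r\le mn$. Suppose that two-median instances with at most $m$ columns, $n$ rows, and $r$ requests can be solved in time $\tau\ge r$. Then the convolution minimum for length $m$ can be computed in time $O(m^2\tau/\mu)$.*

**Proof.** Take $C,K,L,N$ as in Theorem 1. Cutting the sequences into blocks reduces the task to $O(1)$ problems of length $N$. For an offset $0\le i_0\le L-C$, apply Lemma 5 to suitably scaled copies of
$$A[j]=X[j],\qquad B[i,k]=Y[Lk+i+i_0],\qquad E[i,s]=Z[s+i+i_0].$$
The optimal cost gives the minimum over all $j$ and all $j'$ with $j'\bmod L\in[i_0,i_0+C)$. The constant $\gamma$ is found by pricing one pair.

It suffices to use $\lceil L/C\rceil=O(m^2/\mu)$ offsets, and each instance is built in $O(r)$ time. Only $O(1)$ different node spacings occur, so the weights have a polynomially bounded common denominator and can be scaled to integers. ∎

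For example, let $0<\epsilon\le1$. An $O(mn^{2-\epsilon})$ time algorithm for meshes with $m=n^2$ would compute the convolution minimum in $O(m^{2-\epsilon/2})$ time.

A different choice of functions in Lemma 3 encodes five arrays.

**Theorem 4.** *Let $A_{-2},\dots,A_2$ be arrays indexed by $0,\dots,N$. Minimizing $\sum_{h=-2}^{2}A_h[z+h\delta]$ over all integers $z,\delta$ that keep the indices in range reduces, in $O(N)$ time, to a two-median instance with $O(N)$ requests on a uniform $O(N)\times O(N)$ mesh.*

**Proof.** Let $\mathcal B=[0,N]^3$, and let $f_1,\dots,f_6$ interpolate $18z^2$, $12z^2$, $12z^2$, $4z^2$, $3z^2$, $3z^2$ at the integers. Expanding gives $\Psi=2(\xi+\eta-2\sigma)^2$ at integer points. This is 0 when $z_5,z_3,z_1,z_2,z_6$ is an arithmetic progression, and at least 2 otherwise.

Extend $A_{\pm2}$ to $[-N,2N]$ by prohibitively large entries, and scale all entries into $[-\frac16,\frac16]$. Add the five arrays to $-f_5,f_3,f_1,f_2,-f_6$, in this order. The $f_h$ stay convex, and $\Psi$ changes by at most $5/6$. It is concave on unit cubes, so its minimum is attained at a best progression. In Lemma 3 all coordinates are now half-integers of size $O(N)$. ∎

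## 5. UPPER BOUNDS

We study normal pairs on a mesh with $p$ columns and $q$ rows, where $(p,q)$ is $(m,n)$ for wide pairs and $(n,m)$ for tall ones. To remove the constraint $x_2-x_1\ge y_2-y_1$, we replace the cost by
$$\Phi(s_1,s_2)=\sum w\Bigl[2(x_1-x)_++2(x-x_2)_++\min\bigl\{x-x_1+|y-y_1|,\ x_2-x+|y-y_2|\bigr\}\Bigr].$$
The sum is over requests $(x,y)$ of weight $w$, and $t_+=\max\{t,0\}$. Each bracket is at least the distance to the nearer median, with equality for normal pairs.

Put $a=(a_1,a_2,a_3)=(x_1+x_2,-y_1,-y_2)$, and let $F(a)$ be the least value of $\Phi$ for given $a$. Then $F\ge\mathrm{OPT}$ and
$$F(a)=\alpha(a_1)+\sum w\min\bigl\{x-a_1/2+|y-y_1|,\ a_1/2-x+|y-y_2|\bigr\},\tag{6}$$
where
$$\alpha(a_1)=\min_{x_1+x_2=a_1}\sum w\bigl[2(x_1-x)_++2(x-x_2)_++(x_2-x_1)/2\bigr].$$
The function $\alpha$ is an infimal convolution of two convex functions with $p$ breakpoints each. It is therefore convex with $O(p)$ breakpoints, and merging the slopes computes it.

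Let $y_0$ be the lowest weighted median row of all requests. If $y_1\le y_2$ are the lowest median rows of the two parts of a partition, then $w(y<y_1)<W/2\le w(y\le y_2)$, and hence
$$y_1\le y_0\le y_2.\tag{7}$$
We restrict $a$ to the box $\mathcal D$ given by
$$2x_{\min}-1\le a_1\le2x_{\max}+1,\qquad y_{\min}\le y_1\le y_0\le y_2\le y_{\max},$$
where the extremes are taken over the requests. The rows and the breakpoints of $\alpha$ cut $\mathcal D$ into an $O(p)\times O(q)\times O(q)$ grid. By (6), $F$ is concave on each cell, so its minimizers form a union of faces.

For $\{i,j,k\}=\{1,2,3\}$ put $b_k=(a_i+a_j-a_k)/2$. Then $a_k=b_i+b_j$ and $b=(-c,v,u)$. Let $e_k$ be the displacement that adds 1 to $a_i$ and $a_j$. It adds 1 to $b_k$ and fixes $b_i$ and $b_j$. Inequalities between vectors are meant in every coordinate.

**Lemma 7.** *For each $k$ there is a function $D_k$, nondecreasing in its first two arguments and nonincreasing in its third, with the following property. On every segment of $\mathcal D$ parallel to $e_k$, the slope of $F$ in direction $e_k$ is $D_k(a_i,a_j,b_k)$ at all but finitely many points.*

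**Proof.** Differentiate (6), using (1) to see which term of each minimum is smaller. With $\alpha'$ the right derivative, this gives
$$\begin{aligned}
D_1&=-W+2w(y>y_2)+2w(y_1<y\le y_2,\ x+y<c),\\
D_2&=\alpha'(a_1)-W/2+2w(y>y_2,\ x>v),\\
D_3&=\alpha'(a_1)+W/2-2w(y<y_1,\ x<u).
\end{aligned}$$
These are functions of $(-y_1,-y_2,-c)$, $(a_1,-y_2,v)$, and $(a_1,-y_1,u)$, respectively, and each is monotone as stated. ∎

Call a minimizer $a$ of $F$ on $\mathcal D$ *sharp* if it is interior and $F(a-\varepsilon e_k)>F(a)$ for every $k$ and all small $\varepsilon>0$. For such a point and small $\varepsilon>0$,
$$D_k(a_i-\varepsilon,a_j-\varepsilon,b_k-\varepsilon)<0\le D_k(a_i+\varepsilon,a_j+\varepsilon,b_k+\varepsilon).\tag{8}$$
The next lemma combines these local conditions with an exchange argument of Monge type [4].

**Lemma 8.** *Let $\mathcal C\subseteq\mathcal D$ be a box and let $P\in\mathcal D$. At least one of the sets $\{a\in\mathcal C:a<P\}$ and $\{a\in\mathcal C:a>P\}$ contains no sharp minimizer. If $\mathcal C$ meets $O(s)$ planes of the grid, such a set can be identified in $O(s\log r)$ time.*

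**Proof.** Let $\beta_k=\sup\{t:D_k(P_i,P_j,t)\ge0\}$. By (8) and monotonicity, a sharp minimizer $a<P$ has $b<\beta$, and a sharp minimizer $a>P$ has $b>\beta$. If some $\beta_k$ is infinite, one side is excluded.

Otherwise let $Z$ be the point whose $b$-coordinates are $\beta$. The two kinds of minimizers satisfy $a<Z$ and $a>Z$, respectively, so one side is excluded if $Z\notin\mathcal C$. Assume $Z\in\mathcal C$, and let $t^*$ be the smallest minimizer of $F(Z+te_1)$ subject to $Z+te_1\in\mathcal C$. We claim that $t^*\ge0$ excludes $a<P$, and that $t^*<0$ excludes $a>P$.

Suppose a sharp minimizer $a\in\mathcal C$ violates the claim. Put $t_0=b_1-\beta_1$, $Z_0=Z+t_0e_1$, and $\delta=t^*-t_0$. Coordinatewise, $Z_0$ lies between $a$ and $Z$, and $a+\delta e_1$ lies between $a$ and $Z+t^*e_1$. So both belong to $\mathcal C$.

The points $a$ and $Z_0$ have the same value of $b_1$. Either $\delta>0$ and $a<Z_0$, or $\delta<0$ and $a>Z_0$. In both cases, integrating $D_1$ gives
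$$0\le F(a+\delta e_1)-F(a)\le F(Z_0+\delta e_1)-F(Z_0)\le0 .$$
Thus $t_0$ also minimizes $F(Z+te_1)$. In the first case this contradicts the choice of $t^*$. In the second case $Z_0+\varepsilon e_1\in\mathcal C$ for small $\varepsilon>0$, and the slope there is at most $D_1(a_2-\varepsilon,a_3-\varepsilon,b_1-\varepsilon)<0$. This contradicts the fact that $t_0$ is a minimizer.

Each $\beta_k$ takes one selection query. By concavity, $t^*$ is at an end of the segment or where the segment crosses a plane of the grid, so $O(s)$ evaluations of $F$ find it. Lemma 9 gives the time bound. ∎

We can now show that Theorem 1 is best possible.

**Theorem 5.** *An instance with $m$ columns, $n\le m$ rows, and $r$ requests has $O(\min\{m^2,nr\})$ isolated optimal two-medians. Only $O(mn)$ of them are wide.*

**Proof.** Let $S$ be a normal isolated optimal pair with coordinates $a$. Then $F(a)=\mathrm{OPT}$, and $a\in\mathcal D$ by Lemma 1 and (7). The pairs with $\Phi=\mathrm{OPT}$ are optimal and form a compact set in which $S$ is isolated. No other member has coordinates $a$, because $\Phi$ is convex on the line of pairs with these coordinates. Hence $a$ determines $S$ and is an isolated minimizer of $F$. In particular, it is a grid point.

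Only $O(pq)$ grid points have an extreme value of $a_2$ or $a_3$, and $a_1$ is never extreme. The remaining points $a$ are sharp, so by Lemma 8 no two of them satisfy $a<a'$. Each diagonal $\{(i_1+h,i_2+h,i_3+h):h\in\mathbb Z\}$ of grid indices thus contains at most one. There are $O(pq+q^2)$ diagonals.

For a second bound, record the number of requests with $x+y>c$, the number of columns with $x\le v$, and the number of columns with $x\le u$. This triple determines the assignment (2), and hence $S$ by Lemma 1. If one triple is smaller than another in all entries, then $b<b'$, and so $a<a'$. Each diagonal of the $(r+1)\times(p+1)\times(p+1)$ array of triples therefore contains at most one of the remaining pairs. This gives $O(pr)$.

Altogether there are $O(pq+\min\{q^2,pr\})$ normal isolated pairs. This is $O(mn)$ for $(p,q)=(m,n)$ and $O(\mu)$ for $(p,q)=(n,m)$. Reflection doubles the count. ∎

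We have $\mu\le(m^2)^{1/3}(mn^2)^{2/3}=(mn)^{4/3}$, with equality when $m=n^2$ and $r=mn$. Theorems 1 and 5 therefore give the bound $\Theta(V^{4/3})$ stated in the introduction.

Lemma 8 also yields an algorithm.

**Theorem 6.** *In $O(mn\log m)$ time one can compute a pair that is optimal whenever the instance has a wide optimal pair.*

**Proof.** We first minimize $F$ on $\mathcal D$ in $O((pq+q^2)\log r)$ time. Some grid point is a minimizer of least coordinate sum, and it is either on the boundary or sharp. We evaluate all $O(pq+q^2)$ boundary points directly.

For the interior, define a *tube of size $s$*, where $s$ is a power of two, to be a set of index triples of the form
$$h_0<i_1\le h_0+2s,\qquad i_2-i_1\in[g,g+s),\qquad i_3-i_1\in[g',g'+s).$$
The grid is covered by $O(p/q+1)$ tubes of size $\Theta(q)$. Given a tube of size $2s$, halve both ranges of differences. Each of the four parts has the above form, except that $i_1$ takes $4s$ values.

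Apply Lemma 8 to the bounding box of a part, with $P$ at index $(h,h+g,h+g')$ and $h=h_0+2s$. Points of the part with $i_1>h$ are greater than $P$, and those with $i_1\le h-s$ are less than $P$. We may thus discard either all values $i_1>h$ or the lowest $s$ values. If the index of $P$ is outside the grid, one of these two sets has no grid points and no test is needed. At most two such steps leave a tube of size $s$, and no sharp minimizer is lost.

Tubes of size 1 are searched directly. The time for a tube satisfies $\tau(2s)=4\tau(s)+O(s\log r)$, so $\tau(s)=O(s^2\log r)$. This proves the bound. We run the procedure with $(p,q)=(m,n)$ on the instance and its mirror image, and return a pair that attains the smaller value of $F$.

Suppose there is a wide optimal pair. Make it normal, take the assignment (2), and move each $y_i$ to the lowest median row of $V_i$. Since $V_1\subseteq\{x\le x_2\}$ and $V_2\subseteq\{x\ge x_1\}$, the bracket in $\Phi$ for a request of $V_i$ is at most its distance to $s_i$. So $\Phi$ still equals OPT. If now $y_1>y_2$, reflect and exchange the labels, which leaves $\Phi$ unchanged. By (7) the pair has coordinates in $\mathcal D$. Hence one of the two runs finds $F=\mathrm{OPT}$, and the returned pair is optimal. ∎

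## 6. RANGE QUERIES ON MESHES

It remains to support the queries used in Lemmas 2 and 8. We use the standard technique of path copying [14]. The *key* of a request is either $x$ or $x+y$.

**Lemma 9.** *After $O(r\log r)$ preprocessing time and space, the following queries on the requests in a horizontal strip take $O(\log r)$ time: the sums of $w$, $wx$, and $wy$ over a range of keys, and the selection of the first key at which the cumulative weight reaches, or exceeds, a given value.*

**Proof.** For each key, fix a balanced tree whose leaves are the requests in key order and whose nodes store the three sums. Start with all weights zero and insert the true weights row by row, copying the path that changes. The difference of two versions represents a strip. All versions have the same shape, so each query needs only $O(1)$ simultaneous descents in two versions. ∎

By (1), the sum in (6) splits into three strips, each cut in two by a value of one key, and the summand is affine on each piece. So $F$, and with it the cost of any normal pair, can be evaluated in $O(\log r)=O(\log m)$ time. The formulas in Lemma 7 show that each threshold $\beta_k$ is a selection query.
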